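# Pólya's Algorithm Can Need a Tower of Exponentials to Select the Critical Set of a Degenerate Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pólya's algorithm solves an overdetermined linear system in $N$ unknowns in the $l_p$ norm, raising $p$ until the $N+1$ largest residuals identify a subsystem which determines the Chebyshev solution. We construct non-Haar systems with $O(N)$ equations, bounded integer data, a unique Chebyshev solution and $N+2$ extremal equations. In exact arithmetic the identification is correct on these systems for all large $p$, but for no $p$ between 2 and a tower of exponentials of height $N/10-O(1)$. From a fixed exponent on, the same bound holds for the local rest points of Boggs's exactly scaled differential equation. The construction also gives a $p$-harmonic function on a graph which changes sign at a tower-sized $p$.

## 1. Introduction

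This paper concerns the time which an $l_p$ continuation method may need to recognize the Chebyshev solution of a linear system. Let $A$ be an $M\times N$ matrix of rank $N<M$, let $r(x)=Ax-b$, and let $x^*$ and $x(p)$ solve

$$\Delta=\min_x\|r(x)\|_\infty \tag{C}$$

and

$$\min_x\|r(x)\|_p,\qquad 2\le p<\infty, \tag{L}$$

respectively. Equation $i$ is *extremal* if $|r_i(x^*)|=\Delta$. Some subsystem of $N+1$ equations, called a *critical set*, already has minimax error $\Delta$. Pólya's algorithm can therefore be stopped once the $N+1$ largest residuals form a critical set.

Early computations with the algorithm were made by Goldstein, Levine and Hereshoff [6]. Boggs [2] derived a differential equation for $x(p)$, rescaled it, and combined it with this stopping test and the schedule $p_i=2^i$. He proved local convergence, given effective rescaling, when $x^*$ is isolated and the extremal rows have rank $N$. He measured the work needed for correct selection experimentally, and counted indifference to the Haar condition among the merits of the approach. His theory does not bound the number of stages.

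We show that no elementary bound exists under these hypotheses, even among systems on which the test eventually succeeds. Put

$$T(0)=1,\qquad T(n+1)=2^{T(n)}.$$

For every $n$ we give a non-Haar system with $N=10n+44$ unknowns, $O(n)$ equations and integer data bounded by an absolute constant. Its Chebyshev solution is unique and has $N+2$ extremal equations. At the exact points $x(p)$, the selection is wrong for $2\le p\le T(n)$ and right for all large $p$. The doubling schedule thus terminates, but only after more than $T(n-1)$ stages. With one extremal equation fewer, $O(N\log N)$ stages would suffice. A variant gives the same bound, for $p$ above an absolute constant, at the local rest points of Boggs's equation with the exact scale $\Delta$.

Earlier work describes $x(p)$ asymptotically for a fixed system. Descloux [3] identified the limit, Egger and Huotari [4] proved the rate $O(1/p)$, and Quesada and Navas [11] classified the possible rates. Quesada, Martínez-Moreno and Navas [10] obtained an expansion in powers of $1/(p-1)$. The familiar reason for late selection, seen in [2, Example 2], is a nonextremal residual close to $\Delta$. For integer data and a unique solution, this explains only an exponent which is singly exponential in the length of the input.

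Exponential lower bounds are known for the number of pieces or turns of other solution paths; see Gärtner, Jaggi and Maria [5], Mairal and Yu [9], and Allamigeon, Benchimol, Gaubert and Joswig [1]. We know of no earlier nonelementary bound for the $l_p$ path.

Our construction makes the optimality conditions for (L) carry out a computation. Extremal equations hold the unknowns nearly fixed. An equation with a small residual $t$ displaces an unknown in proportion to $t^{p-1}$, and this displacement supplies the small residuals of further equations. The result is a layered network with a power as its activation function. We multiply in this network by taking second differences, a standard device for neural networks (see Lin, Tegmark and Rolnick [7]). We exponentiate by means of $(1+\xi/p)^p\to e^\xi$.

Section 2 specifies the algorithms and treats the nondegenerate case. Section 3 analyzes the networks, with error bounds independent of their depth. Section 4 gives the linear systems, an example on graphs, and a reduction from the zero test for exponential constants. Section 5 discusses the scope of the results.

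## 2. Algorithms

Throughout,

$$q=p-1,\qquad \phi(t)=|t|^{q-1}t,\qquad \chi(t)=\phi(t)\ln|t|,\qquad \chi(0)=0.$$

These functions act on vectors componentwise. The point $x(p)$ is the unique solution of

$$A^T\phi(r(x))=0. \tag{2.1}$$

A stage of Boggs's rescaled method fixes $p$ and an estimate $\delta$ of $\Delta$. It then integrates

$$x'=-\delta\,G^{-1}A^T\chi(r(x)/\delta) \tag{2.2}$$

toward a rest point. With $E=\operatorname{diag}(|r_i/\delta|^{p-2})$, the matrix $G$ is $A^TEA$, or $A^TA$, or the value of $A^TEA$ at the start of the stage. We shall grant the method the exact value $\delta=\Delta$.

A *selection* at $x$ is a set of $N+1$ equations whose residuals are largest in absolute value. The test *fails* at $x$ if no selection is critical. It *succeeds* if there is only one selection and that selection is critical. Our statements are therefore independent of how ties are broken.

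The following routine estimate is included for comparison.

**PROPOSITION 2.1.** *Let $A,b$ be integral and $\Delta>0$. Suppose that $x^*$ is unique and that exactly $N+1$ equations are extremal. Let $H$ be the largest absolute value of an $N\times N$ minor of $A$. Then the test succeeds at $x(p)$ whenever*

$$p\ge 4(N+1)^3H^3\|b\|_\infty\ln M.$$

*Proof.* Change signs so that the extremal residuals equal $\Delta$. By uniqueness, the extremal rows $a_i$ positively span $R^N$. Cramer's rule gives $\sum d_ia_i=0$, where the $d_i\in[1,H]$ are the absolute values of their maximal minors. Put $S=\sum d_i\le(N+1)H$. The pair $(x^*,\Delta)$ solves an integer system of determinant $\pm S$. Hence every nonextremal residual has absolute value at most $\Delta-1/S$.

Let $z=x(p)-x^*$ and $\varepsilon=(M^{1/p}-1)\Delta\le 2\|b\|_\infty(\ln M)/p$. Since $\|r(x(p))\|_\infty\le M^{1/p}\Delta$, each extremal row has $a_iz\le\varepsilon$. The relation among these rows then gives $|a_iz|\le S\varepsilon$. Any row of $A$ is a combination of $N$ extremal rows with coefficients at most $H$ in absolute value. So no residual changes by more than $NHS\varepsilon<1/(2S)$. Q.E.D.

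For bounded data and $M=O(N)$, Hadamard's inequality turns this into $O(N\log N)$ doublings of $p$.

With an extra extremal equation, permanent failure is easy to arrange. For the residuals $1-4x$, $1+x$, $1+2x$ we have $0<x(p)<1/4$, and the noncritical last two equations are always selected. The question here is how long one must wait before failure can be known to be permanent.

## 3. Analysis of Cascades

In this section $g$ is either $\phi$ or $-\chi$. It is odd, and for large $q$ it is increasing and convex on $(0,10^{-3}]$. For arguments in that interval, direct computation gives

$$t^q\le g(t)\le t^q\ln(1/t)\le t^{q-1},\qquad g'(t)\le qt^{q-2}, \tag{3.1}$$

$$g(\theta t)=\theta^q(1-\gamma\ln\theta)\,g(t),\qquad t^jg^{(j)}(t)=q^jg(t)\bigl(1+O(1/q)\bigr)\quad(j=1,2). \tag{3.2}$$

Here $\gamma=0$ if $g=\phi$, and $\gamma=1/\ln(1/t)$ otherwise.

A *cascade* is a finite set of nodes arranged in layers $0,1,\dots,m$, together with *links* joining nodes of consecutive layers. Every link has a sign $\sigma=\pm1$, and parallel links are allowed. Layer 0 has two nodes, and layer $m$ has a single node $o$. Let $D$ bound the number of links at a node. Unless stated otherwise, the assertions of this section hold for all $q$ above a number depending only on $D$.

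Given values $y_v$ at the nodes, put

$$F_v=\sum g(\sigma y_w\pm y_v).$$

The sum is over all links $wv$ at $v$, and one choice of $\pm$ is used throughout. We call $y$ *balanced* if the following conditions hold.

**(B1)** All $|y_v|\le10^{-4}$. The values $\beta_1,\beta_2$ in layer 0 are positive, and $2/5\le\beta_1/\beta_2\le3/5$.

**(B2)** For each $k\ge1$ there is an $\alpha_k\ge1$ such that every node $v$ of layer $k$ satisfies

$$|F_v|\ge|y_v|/3,\qquad\text{and}\qquad |F_v-\alpha_ky_v|\le q^3y_v^2\ \text{ if }|y_v|\le1/q.$$

Let $Y_k$ be the largest $|y_v|$ in layer $k$. Although links act in both directions, the influence of a layer on its predecessor is negligible.

**LEMMA 3.1.** *Let $y$ be balanced and let $v$ lie in layer $k\ge1$. Then $|y_v|\le10^{-q}$, and*

$$\Bigl|\alpha_ky_v-\sum\sigma g(y_w)\Bigr|\le Y_{k-1}^{3q/2}, \tag{3.3}$$

*where the sum is over the links joining $v$ to layer $k-1$.*

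*Proof.* Let $Z_k=\max_{l\ge k}Y_l$ and $Z=Z_{k-1}$. By (B1), (B2) and (3.1),

$$Z_k\le3D(2Z)^{q-1}\le\min(Z/q,\,10^{-q}).$$

Hence $Z=Y_{k-1}$, and the second part of (B2) applies. The left side of (3.3) is at most

$$q^3Z_k^2+Dg'(2Z)Z_k+Dg(2Z_k)=O\bigl(q^3(2Z)^{2q-3}\bigr).$$

The three terms come from (B2), from omitting $y_v$ in the links to layer $k-1$, and from the links to layer $k+1$. Since $Z\le10^{-4}$, the factor $q^34^qZ^{q/2-3}$ tends to zero uniformly. This gives (3.3). Q.E.D.

We describe cascades by *programs*. A step of a program forms several integer linear combinations of its registers, called *arguments*. Its new registers are integer linear combinations of the values of $g$ at these arguments. The arguments of step 1 are $\beta_1,\beta_2$. After step $m$, one linear combination of the registers is named as the output.

The associated cascade has a node in layer $k$ for each argument of step $k+1$, and the node $o$ for the output. On expanding the registers, the expression belonging to a node $v$ becomes $\sum_w n_{vw}\,g(\text{argument }w)$ with integers $n_{vw}$. We join $w$ to $v$ by $|n_{vw}|$ links having the sign of $n_{vw}$.

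Now let $y$ be balanced. We define the *contents* of the registers after step $k$ by substituting the values $y_w$ of layer $k-1$ for the arguments and dividing the results by $\alpha_k$. By Lemma 3.1, each value in layer $k$ equals the prescribed combination of these contents, up to an *error* of at most $Y_{k-1}^{3q/2}/\alpha_k$. Only ratios of contents will matter, so the common factor $1/\alpha_k$ is harmless.

One register $s$ is called the *unit*; initially $s=\beta_2$. Every step has $s$ among its arguments and computes $s'=g(s)$. With one exception below, $s'$ is the next unit. Let $\hat s_k$ be the value of the node belonging to $s$ in layer $k<m$. We call this layer *tame* if $\hat s_k>0$ and

$$(2Y_k/\hat s_k)^4\;Y_k\ln(1/Y_k)\le1. \tag{3.4}$$

By (B1), a layer with $0<Y_k\le2\hat s_k$ is tame. In particular, layer 0 is tame.

**LEMMA 3.2.** *If layer $k$ is tame, the errors in layer $k+1$ are at most $10^{-q}s'$, where $s'=g(\hat s_k)/\alpha_{k+1}$. If also $k+1<m$ and $s'$ is the next unit, then layer $k+1$ is tame.*

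*Proof.* Write $Y=Y_k$, $R=Y/\hat s_k$ and $\Lambda=\ln(1/Y)>9$. By (3.4), $1\le R\le Y^{-1/4}$. The ratio of an error to $s'$ is therefore at most

$$Y^{3q/2}/\hat s_k^{\,q}=(RY^{1/2})^q\le Y^{q/4}\le10^{-q}.$$

Next, $\hat s_{k+1}\ge s'/2$ and $Y_{k+1}\le(D+1)g(Y)/\alpha_{k+1}$. By (3.2), $g(Y)\le R^qg(\hat s_k)$, so

$$2Y_{k+1}/\hat s_{k+1}\le4(D+1)R^q\le(2R)^q.$$

We also have $Y_{k+1}\le(D+1)Y^q\Lambda<1/e$. Since $t\ln(1/t)$ increases on $(0,1/e)$,

$$Y_{k+1}\ln(1/Y_{k+1})\le(D+1)qY^q\Lambda^2\le(Y\Lambda)^q.$$

Thus the left side of (3.4) for $k+1$ is at most the $q$th power of its value for $k$. Q.E.D.

Our programs use two operations:

$$L(h;u)=g(s+u+h)-g(s+u),$$

$$Q(h,\bar h;u)=g(s+u+h+\bar h)-g(s+u+h)-g(s+u+\bar h)+g(s+u).$$

We abbreviate $L(h;0)$ to $L(h)$ and $Q(h,h;0)$ to $Q(h)$.

**LEMMA 3.3.** *Suppose that $s>0$ and that the errors in the arguments are at most $\varepsilon s$, with $\varepsilon\le q^{-2}$. Suppose also that $\xi=qu/s$, $q^2h/s$ and $q^2\bar h/s$ are bounded. Then the new contents satisfy*

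$$\frac{L(h;u)}{s'}=qe^\xi\,\frac hs\,\bigl(1+O(1/q)\bigr)+O(q\varepsilon),$$

$$\frac{Q(h,\bar h;u)}{s'}=q^2e^\xi\,\frac{h\bar h}{s^2}\,\bigl(1+O(1/q)\bigr)+O(q\varepsilon).$$

*The implied constants and the least admissible $q$ depend only on the assumed bounds.*

*Proof.* Without errors, the mean value theorem gives $L=hg'(\theta s)$ and $Q=h\bar hg''(\theta s)$, each with some $\theta=1+\xi/q+O(q^{-2})$. For any such $\theta$, (3.2) yields

$$s^jg^{(j)}(\theta s)=q^je^\xi g(s)\bigl(1+O(1/q)\bigr).$$

The errors change each value of $g$, including the one which defines $s'$, by $O(q\varepsilon)g(s)$. Q.E.D.

To use these formulas we need a register whose ratio to the unit is about $q^{-2}$. The following four steps, called the *prologue*, produce one. Each entry of the table gives the new value of a register.

| Step | $s$ | $h$ | $c$ |
|---|---|---|---|
| 1 | $g(\beta_2)$ | $g(\beta_1)$ | $g(\beta_1)$ |
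| 2 | $g(s)$ | $L(h)$ | $Q(c)$ |
| 3 | $g(s)$ | $L(h)$ | $L(c)$ |
| 4 | $g(s)$ | $Q(h)$ | $L(c)$ |

After step 4 we discard $s$, make $h$ the unit, and rename it $s$.

**LEMMA 3.4.** *Let a program begin with the prologue, and let the arguments of step 5 have the form $s+jc$ with $|j|\le8$. For every balanced $y$, the contents after the prologue satisfy*

$$c/s=q^{-2}\bigl(1+O(1/q)\bigr).$$

*In layer 4 and in every later layer, $s>0$ and the errors are at most $q^{-8}s$.*

*Proof.* Put $\kappa=g(\beta_1)/g(\beta_2)$. By (B1) and (3.2),

$$(2/5)^q\le\kappa\le2(3/5)^q.$$

Layers 0 to 3 are tame by Lemma 3.2, so Lemma 3.3 applies to steps 2, 3 and 4 with $\varepsilon=10^{-q}$. Its additive errors are negligible because $10^{-q}/\kappa^2\le(5/8)^q$. Before the renaming we therefore have

$$h/s=q^6\kappa^2\bigl(1+O(1/q)\bigr),\qquad c/s=q^4\kappa^2\bigl(1+O(1/q)\bigr).$$

This proves the first assertion. It also shows that the errors in layer 4 are at most $(5/8)^q\le q^{-8}$ times the new unit. All values in that layer are then $1+O(q^{-2})$ times the new unit, so the layer is tame. Lemma 3.2 applies inductively to the later layers. Q.E.D.

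**THEOREM 3.5.** *There are absolute constants $D,q_0$ and, for each $n\ge1$, a cascade $\mathcal C_n$ with $5n+22$ nodes outside layer 0 and at most $D$ links at each node, such that every balanced $y$ satisfies:*

(i) *$y_o<0$ if $q_0\le q\le T(n)$;*

(ii) *$y_o>0$ if $q$ exceeds a number depending only on $n$.*

*Proof.* After the prologue, put $h=4c$ and $u=0$. Perform $n+2$ times the step

$$s'=g(s),\qquad h'=Q(h),\qquad u'=L(h;u), \tag{3.5}$$

and output $s-u$. Step (3.5) has five arguments, namely $s$, $s+h$, $s+2h$, $s+u$ and $s+u+h$. Layers 1, 2 and 3 have four, three and four nodes. This gives the stated count. The same step is repeated, so $D$ does not depend on $n$.

Let $\varepsilon=q^{-8}$ and $\xi=qu/s$. We claim that, for $q$ above an absolute constant,

$$h\ge3s/q^2,\quad \xi\ge0\qquad\Longrightarrow\qquad h'\ge3s'/q^2,\quad \xi'\ge2^{\min(\xi,q)}. \tag{3.6}$$

No upper bound on $h/s$ or $\xi$ is assumed here. We omit the common factor $1/\alpha_k$ from the new contents, so that $s'=g(s)(1+O(q\varepsilon))$.

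By Lemma 3.4,

$$h'\ge g(s+2h-\varepsilon s)-2g(s+h+\varepsilon s)+g(s-\varepsilon s).$$

Since $g'$ increases, the right side increases with $h$ for $h\ge2\varepsilon s$. At $h=3s/q^2$ it equals $(9+O(1/q))s'/q^2$, by the computation in Lemma 3.3. This proves the first conclusion of (3.6).

For the second, let $\mu=\min(\xi,q)$ and $\theta=1+\mu/q-\varepsilon$. Convexity gives

$$u'\ge(h-2\varepsilon s)\,g'(\theta s).$$

In (3.2) we have $\theta\le2$ and $\gamma<1/9$. Hence $sg'(\theta s)\ge0.9\,q(1+\mu/q)^{q-1}s'$, and

$$\xi'\ge0.9(3-2q^2\varepsilon)(1+\mu/q)^{q-1}\ge(1+\mu/q)^q\ge2^\mu.$$

The last step uses $1+t\ge2^t$ on $[0,1]$. This proves (3.6).

The hypotheses of (3.6) hold initially by Lemma 3.4. After $j+1$ repetitions we therefore have $\xi\ge\min(T(j),2^q)$. If $q\le T(n)$, then $\xi\ge q$ after $n+1$ repetitions, and $\xi\ge2^q\ge2q$ after $n+2$. At the end $u\ge2s$, so $y_o\le s-u+\varepsilon s<0$. This is (i).

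Now fix $n$ and let $q\to\infty$. By Lemma 3.3, if $q^2h/s$ and $\xi$ are bounded before a step (3.5), they are bounded after it. At the end, therefore, $u/s=O(1/q)$ and $y_o=s(1+O(1/q))>0$. Q.E.D.

## 4. Examples

*Example 1 (Pólya's algorithm).* Take a cascade with $V$ nodes outside layer 0, and an even integer $K\ge3\cdot10^4$. Give each of these nodes two unknowns $t_v,y_v$, so that $N=2V$. In layer 0, let $y$ have the constant values 1 and 2. Put

$$J_v=\{1,-1\}\quad(v\ne o),\qquad J_o=\{3,-1,-2\}.$$

The system consists of the following residuals:

(a) the *anchors* $K+t_v+jy_v$, for each $v$ outside layer 0 and each $j\in J_v$;

(b) $\rho=K-\sum_v t_v$;

(c) $\sigma y_w-y_v$, for each link from a node $w$ to a node $v$ of the next layer;

(d) the constant $K-1$.

Residual (d) does not affect $x(p)$. It serves only to prevent success in a bounded initial range of $p$.

**LEMMA 4.1.** *The system has the unique Chebyshev solution $x^*=0$, with $\Delta=K$. Its extremal equations are the $N+2$ equations* (a) *and* (b). *There are exactly two critical sets, obtained from these by omitting the anchor of $o$ with $j=-1$ or the one with $j=-2$. Each has $x^*$ as its unique Chebyshev solution.*

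*Proof.* At $x=0$ the residuals (a) and (b) equal $K$, and the others are smaller in absolute value. Consider a set containing (b) and, for every $v$, anchors with both signs of $j$. The larger of two such anchors is at least $K+t_v$, with equality only if $y_v=0$. Moreover,

$$\rho+\sum_v(K+t_v)=(V+1)K. \tag{4.1}$$

Hence some residual in the set exceeds $K$ unless $x=0$.

For any other set, there is a direction at $x=0$ which decreases all its extremal residuals. If (b) is absent, decrease every $t_v$. If (b) is present but some $v$ lacks a sign of $j$, increase $t_v$ at rate $V$ and decrease every other $t_w$ at rate 1. At the same time move $y_v$ at rate $V+1$ in the direction which lowers the anchors of $v$ in the set. Such a set has minimax error less than $K$. Since $2V+1=N+1$, the description of the critical sets follows. Q.E.D.

**LEMMA 4.2.** *At $x(p)$ we have $\rho>0$, and the following hold.*

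(i) *The vector $y/\rho$ is balanced, with $g=\phi$, once $q$ exceeds an absolute constant independent of $K$ and of the cascade.*

(ii) *The test fails if $y_o<0$. It also fails if $(2/3)^{1/q}(K+6)+10<K-1$.*

(iii) *For a fixed system and all sufficiently large $q$, the test succeeds if $y_o>0$.*

*Proof.* With $\omega_v=K+t_v$, the equations (2.1) read

$$\sum_{j\in J_v}\phi(\omega_v+jy_v)=\phi(\rho), \tag{4.2}$$

$$\sum_{j\in J_v}j\bigl[\phi(\omega_v+jy_v)-\phi(\omega_v)\bigr]=\sum\phi(\sigma y_w-y_v). \tag{4.3}$$

Here we have used $\sum_{j\in J_v}j=0$. The last sum is over all links at $v$.

Every term on the left of (4.3) has the sign of $y_v$. If the largest $|y_v|$ exceeded 2, every term on the right at that node would vanish or have the opposite sign. Thus all $|y_v|\le2$.

Put $\tau_v=|J_v|^{-1/q}$. By (4.2), $\tau_v\rho$ lies between the smallest and largest anchors of $v$. Consequently

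$$|\omega_v-\tau_v\rho|\le3|y_v|,\qquad|\omega_v+jy_v-\tau_v\rho|\le5|y_v|. \tag{4.4}$$

Let $\bar\tau=(1+\sum\tau_v)/(V+1)$. Since $1+3^{-1/q}\ge2\cdot2^{-1/q}$, we have $2^{-1/q}\le\bar\tau\le1$. Equations (4.1) and (4.4) give $|\bar\tau\rho-K|\le6$, whence

$$K-6\le\rho\le2^{1/q}(K+6). \tag{4.5}$$

In particular, all anchors are positive and $y/\rho$ satisfies (B1).

To verify (B2), divide $y$, $\omega$ and $\rho$ by $\rho$, which preserves (4.2) and (4.3). Then $F_v$ is the left side of (4.3). The largest anchor $a$ of $v$ has $a\ge\tau_v$ and $a-\omega_v\ge|y_v|$. Its term alone gives

$$|F_v|\ge a^q-\omega_v^q\ge a^{q-1}|y_v|\ge|y_v|/3.$$

If $|y_v|\le1/q$, the mean value theorem and (4.4) give

$$F_v=\alpha y_v+O(q^2y_v^2),\qquad \alpha=q\tau_v^{q-1}\sum_{j\in J_v}j^2\ge1.$$

The implied constant is absolute, and $\alpha$ is the same throughout a layer. This proves (i). We return to the original scale.

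If $y_o<0$, the anchor of $o$ with $j=3$ is strictly the smallest of the three. A selection which contains it contains all three, so by Lemma 4.1 no selection is critical. Next, (4.4) and (4.5) bound the anchors of $o$ by $(2/3)^{1/q}(K+6)+10$. If this is less than $K-1$, a selection containing one of them also contains (d), and again no selection is critical. This proves (ii).

Finally, fix the system and let $q\to\infty$. By (i) and Lemma 3.1, $y_v=O(10^{-q})$ outside layer 0. By (4.1) and (4.4), $\rho\to K$ and the anchors of $v$ equal $\tau_v\rho+O(10^{-q})$. The extremal residuals therefore eventually exceed all the others. The gaps in $3^{-1/q}<2^{-1/q}<1$ are of order $1/q$, so the anchors of $o$ are the three smallest extremal residuals. If $y_o>0$, the selection omits the one with $j=-2$ and is critical. Q.E.D.

**THEOREM 4.3.** *There is an absolute constant $K$ with the following property. For every $n\ge1$ there is a system with $N=10n+44$ unknowns, $O(n)$ equations, and integer data satisfying $|a_{ij}|\le3$ and $|b_i|\le K$, such that:*

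(i) *the Chebyshev solution is unique, and exactly $N+2$ equations are extremal;*

(ii) *the test fails at $x(p)$ for every real $p$ with $2\le p\le T(n)$;*

(iii) *the test succeeds at $x(p)$ for all sufficiently large $p$.*

*Proof.* Use the cascade $\mathcal C_n$. Enlarge the absolute constant $q_0$ of Theorem 3.5 so that Lemma 4.2(i) holds for $q\ge q_0$. Then choose an even $K\ge3\cdot10^4$ with

$$(2/3)^{1/q_0}(K+6)+10<K-1.$$

Lemma 4.1 gives (i). The second part of Lemma 4.2(ii) gives failure for $1\le q\le q_0$. For $q\ge q_0$, Theorem 3.5 supplies the sign of $y_o$, and Lemma 4.2 gives the rest of (ii) and also (iii). Q.E.D.

*Example 2 (the rescaled equation).* Keep $\mathcal C_n$, $K$ and the residuals (a) and (b). Replace (c) by $\sigma y_w+y_v$, and replace (d) by $K/2-t_o$. Lemma 4.1 remains valid with the same proof. Let $A^*$ consist of the extremal rows, and put

$$\Omega_p=\{x:\|A^*x\|_2\le\Delta/(10q)\}.$$

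**THEOREM 4.4.** *There is an absolute constant $p_0$ such that the following hold for this system, with $\delta=\Delta$, $p\ge p_0$ and any of the three choices of $G$.*

(i) *Equation* (2.2) *has exactly one rest point $x_p$ in $\Omega_p$. It attracts every solution starting in $\frac13\Omega_p$. Moreover, $\|A^*x_p\|_2=O(2^{-q})$ uniformly in $n$, and $x_p\in\frac13\Omega_{2p}$.*

(ii) *The test fails at $x_p$ if $p\le T(n)$, and succeeds at $x_p$ for all sufficiently large $p$.*

*Proof.* Divide the unknowns and residuals by $K$, so that $\Delta=1$. The vector $A^T\chi(r(x))$ is the gradient of

$$\Phi(x)=\sum_i\int_0^{r_i(x)}\chi(t)\,dt.$$

Since each $J_v$ sums to zero, $\|A^*x\|_2^2\ge2\|x\|_2^2$.

On $\Omega_p$ the extremal residuals lie in $I=[1-1/(10q),\,1+1/(10q)]$. For large $q$ and $t\in I$,

$$3/4\le\chi'(t)=t^{q-1}(1+q\ln t)\le5/4,\qquad\chi''(t)=O(q).$$

The other residuals are at most $0.6$ in absolute value, and there $\chi'=O(q\,0.6^q)$. Their coefficient matrix has bounded absolute row and column sums, hence bounded norm. It follows that on $\Omega_p$

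$$\tfrac12A^{*T}A^*\preceq\nabla^2\Phi\preceq\tfrac32A^{*T}A^*. \tag{4.6}$$

Only (d) and the links at layer 0 contribute to $\nabla\Phi(0)$, so its norm is $O(2^{-q})$. By (4.6), $\Phi$ has a unique stationary point $x_p$ in $\Omega_p$. This point minimizes $\Phi$ there, and $\|A^*x_p\|_2=O(2^{-q})$. In particular $x_p\in\frac13\Omega_{2p}$.

Again by (4.6), $\Phi-\Phi(x_p)$ is at most $(1/1200+o(1))q^{-2}$ on $\frac13\Omega_p$. It is at least $(1/400-o(1))q^{-2}$ on the boundary of $\Omega_p$. Since $G$ is positive definite, $\Phi$ strictly decreases along nonconstant solutions of (2.2). A solution starting in $\frac13\Omega_p$ therefore stays in $\Omega_p$ and tends to $x_p$. This proves (i).

We next show that the vector $y$ at $x_p$ is balanced, with $g=-\chi$. Condition (B1) follows from (i) and the choice of $K$. The equation for $y_v$ is

$$F_v=\sum g(\sigma y_w+y_v)=\sum_{j\in J_v}j\bigl[\chi(1+t_v+jy_v)-\chi(1+t_v)\bigr],$$

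so $|F_v|\ge\frac32|y_v|$. For $v\ne o$, the equation for $t_v$ is

$$\chi(1+t_v+y_v)+\chi(1+t_v-y_v)=\chi(\rho).$$

Hence there is a $\tau$ between the two anchors with $2\chi(\tau)=\chi(\rho)$. Since $\chi$ increases on $I$, this $\tau$ is independent of $v$. Thus $F_v=\alpha y_v+O(qy_v^2)$, where $\alpha=2\chi'(\tau)$ for $v\ne o$ and $\alpha=14\chi'(1+t_o)$ for $v=o$. This is (B2).

Theorem 3.5 now gives $y_o<0$ for $p_0\le p\le T(n)$, and the test fails as in Lemma 4.2(ii).

Finally, fix $n$ and let $q\to\infty$. Put $\mu=\rho-1=-\sum t_v$ and $\nu=-\chi(1/2-t_o)\sim2^{-q}\ln2$. Since $\chi(1+z)=z+O(qz^2)$ on $I$, the equations for the $t_v$ give

$$2t_v=\mu+o(\nu)\quad(v\ne o),\qquad3t_o=\mu-\nu+o(\nu).$$

Summing, we obtain $\mu=2\nu/(3V+5)+o(\nu)$. So $t_o$ is negative, while $\mu$ and the other $t_v$ are positive, and all are of exact order $\nu$. By Lemma 3.1, $y_v=o(\nu)$ outside layer 0. The anchors of $o$ are therefore the three smallest extremal residuals. As $y_o>0$ for large $q$, the test succeeds. Q.E.D.

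Part (i) shows that a run with exact scaling, started close enough to $x^*$ at an exponent $p\ge p_0$ and integrated to rest at each stage, visits precisely $x_p,x_{2p},x_{4p},\dots$.

*Example 3 (graphs).* The phenomenon also occurs for totally unimodular matrices, and without reference to a stopping test. Prescribe values at some vertices of a graph, including at least one in each component. The *$p$-harmonic extension* $f_p$ minimizes the sum of $|f(z)-f(z')|^p$ over the edges. This is problem (L) for an incidence matrix.

**THEOREM 4.5.** *There are absolute constants $p_0,d$ such that, for every $n\ge1$, some simple unweighted graph with $O(n)$ vertices, degrees at most $d$ and boundary values $\pm1$ has a vertex $z$ with*

$$f_p(z)<0\quad(p_0\le p\le T(n)),\qquad f_p(z)>0\quad\text{for all sufficiently large }p.$$

*Proof.* For every node $v$ of $\mathcal C_n$, including those of layer 0, take two interior vertices $v^+,v^-$. A positive link $wv$ gives the edges $w^+v^+$ and $w^-v^-$. A negative link gives $w^+v^-$ and $w^-v^+$.

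Attach to $v^+$ one leaf of value $-1$ and $k_v$ leaves of value $1$. Here $k_v$ is 2 and 4 at the two nodes of layer 0, and is 1 elsewhere. Attach leaves with the opposite values to $v^-$. By uniqueness $f_p(v^-)=-f_p(v^+)$, and $y_v=f_p(v^+)$ satisfies

$$\phi(1+y_v)-k_v\phi(1-y_v)=\sum\phi(\sigma y_w-y_v)=F_v. \tag{4.7}$$

The largest interior value $f\ge0$ satisfies $\phi(1+f)\le4\phi(1-f)$, so $f\le(\ln2)/q$. Hence all $|y_v|\le1/q$. The right side of (4.7) is then $O((2/q)^q)$, which gives $2qy_v\to\ln k_v$, uniformly in $n$. This proves (B1) for large $q$.

Outside layer 0, (4.7) gives $|F_v|\ge|y_v|$ and $F_v=2qy_v+O(q^2y_v^2)$, which is (B2). Theorem 3.5 yields the stated signs at $o^+$.

It remains to remove parallel edges. Take $D$ copies of every vertex, indexed modulo $D$, and orient each bundle of parallel edges. Replace the $j$th edge of a bundle by the edges joining copy $i$ of its tail to copy $i+j$ of its head, for all $i$. The new graph is simple and has the same degrees. Giving all copies their original values preserves the equations for $f_p$. Q.E.D.

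*Example 4 (exponential constants).* An *exponential constant* is a real number obtained from 1 by a finite sequence of instructions $+,-,\times,\exp$.

**THEOREM 4.6.** *From $\ell$ instructions defining an exponential constant $\zeta$, one can construct in polynomial time a system of the form of Example 1, with $O(\ell^2)$ equations and bounded integer data, having the following property. For all sufficiently large $p$, the test at $x(p)$ succeeds if $\zeta\ne0$ and fails if $\zeta=0$.*

*Proof.* In this proof the constants may depend on the instructions. Say that a register $h$ *represents* the number $a$ if $q^2h/s=a+O(1/q)$. After the prologue, $c$ represents 1. We apply Lemma 3.3 with $\varepsilon=q^{-8}$, as Lemma 3.4 permits.

Suppose that $h,\bar h$ represent $a,\bar a$. After one step, $Q(h,\bar h;0)$ represents $a\bar a$, and $Q(h\pm\bar h,c;0)$ represents $a\pm\bar a$. The operation $Q(h,c;0)$ carries a represented number forward one step; we use it to keep $c$ and all earlier results. To exponentiate, first form $u=L(h)$, which has $qu/s=a+O(1/q)$. At the following step $Q(c,c;u)$ represents $e^a$.

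After $O(\ell)$ steps, each with $O(\ell)$ arguments, some register $h$ represents $\zeta$. Replace $h$ by $Q(h)$ and then by $L(h)$, still carrying $c$, and output $h-c$. Every balanced $y$ then satisfies

$$y_o/s=q^{-1}\bigl(\zeta+O(1/q)\bigr)^2\bigl(1+O(1/q)\bigr)-q^{-2}+O(q^{-3}).$$

This is eventually positive if $\zeta\ne0$ and eventually negative if $\zeta=0$. Each node has a bounded number of links to the preceding layer, so the system has $O(\ell^2)$ equations. Lemma 4.2 completes the proof. Q.E.D.

## 5. Conclusions

For systems with bounded integer data, $O(N)$ equations and a unique Chebyshev solution, one additional extremal equation can raise the exponent of first correct selection from $2^{O(N\log N)}$ to a tower of height proportional to $N$. Exact knowledge of $\Delta$ does not remove the obstruction near $x^*$. The local convergence theory of [2] therefore cannot be supplemented by an elementary bound on the number of stages to correct selection, even for systems on which the selection is eventually correct.

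These are statements about exact solutions and about the rule which takes the $N+1$ largest residuals. The residuals which decide the outcome differ by amounts far below any working precision. The examples are not hard linear programs, and a rule which solved the subsystem of all nearly extremal equations would dispose of them.

We do not prove a matching upper bound. By Wilkie's theorem [13], every subset of $R$ definable with arithmetic, order and $\exp$ is a finite union of points and intervals. Hence, for each system, the outcome of the test at $x(p)$ is eventually constant. The test can be evaluated exactly at even integers $p$, where $x(p)$ is algebraic for integer data. By Theorem 4.6, any computable bound on the last change would therefore decide whether an exponential constant vanishes.

The procedures known to us for that problem, those of Richardson [12] and of Macintyre and Wilkie [8], rest on Schanuel's conjecture. The preprint [14] reports that the conjecture has recently been proved; nothing above depends on it. We leave open whether a tower of height $O(M)$ always suffices for bounded data, and whether a nonelementary delay can occur under the Haar condition.
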